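\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}

\title{An Elementary Proof of the Generalization Bound for the\\ Differentially Private Random Feature Model}
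\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output perturbation is a standard way to protect the data used to train a model. Liao, Needell, Schaeffer and Xue applied it to min-norm interpolation with random Fourier features and bounded the generalization error of the resulting model. We give a short, self-contained proof of their bound. Under its hypotheses the target and the interpolant are each small in $L^2$, so no approximation argument is needed. A few lines on the Kaczmarz iteration take the place of matrix concentration, and every tail estimate comes directly from Markov's inequality. The proof also yields a stronger bound. With $m$ samples and $N$ features, the non-private term improves from order $m^{-1/4}$ to order $\sqrt{\log m/m}$, and the noise term no longer grows with $N$. We correct one misprinted factor in the original statement and show that the correction is necessary.
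\end{abstract}

\section{Introduction}

Random feature models \cite{RR} replace a kernel machine by a linear combination of randomly chosen functions. They are attractive in private learning because these functions do not depend on the data, so that only the coefficients have to be perturbed \cite{CMS}. Liao, Needell, Schaeffer and Xue \cite{LNSX} studied this approach when the features outnumber the samples. Their model is the min-norm interpolant with Gaussian noise added to its coefficients, and their main theorem \cite[Theorem~10]{LNSX} bounds its $L^2$ distance from the target.

The proof in \cite{LNSX} introduces a truncated Monte Carlo approximation of the target, and controls its error and its coefficients by two applications of Bernstein's inequality. It then passes twice from empirical norms to $L^2$ norms, using an auxiliary sample and McDiarmid's inequality. It also invokes, three times, a concentration theorem for random feature matrices \cite{CSW}. That theorem in turn rests on the matrix Bernstein inequality and on the restricted isometry property of sub-gaussian matrices.

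In this paper, we show that these steps can be avoided. The hypotheses force the kernel to have mean $O(m^{-2})$ at two independent data points. By Fubini's theorem, the features are then nearly orthogonal in $L^2$ of the data distribution. This makes both the target and the interpolant small, and the triangle inequality finishes the proof.

\subsection{Contributions}
\begin{enumerate}
\item We prove the main theorem of \cite{LNSX}, with its numerical constants and its success probability (Theorem~\ref{thm:original}). The proof consists of four short lemmas. It uses no result of \cite{LNSX} or \cite{CSW}, and it quotes no concentration inequality.
\item The same argument gives a smaller bound, which holds for all targets simultaneously (Theorem~\ref{thm:sharp}).
\item The noise term of \cite[Theorem~10]{LNSX} is printed with $1-\eta$, whereas the estimate from which it is taken \cite[Theorem~12]{LNSX} has $1-2\eta$. We prove the version with $1-2\eta$ on the whole range $0<\eta<1/2$. We also prove the printed version for $\eta$ bounded away from $1/2$, and show that it is false as $\eta\to1/2$.
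\end{enumerate}

\subsection{Related work}

{\bf Min-norm random feature models.} We know of no proof of the bound other than the one in \cite{LNSX}. Its scheme comes from \cite{HSSTTW,CS}, and its truncation step is used again in \cite{LNS}. The argument closest to ours is that of E, Ma and Wu \cite{EMW}, who bound the min-norm coefficients directly through the kernel matrix, with no intermediate approximation. We share that idea. Their proof needs $N$ of order at least $m^2\log m$, and it obtains an $L^2$ error of order $m^{-1/4}$ through Rademacher complexity.

\medskip
\noindent{\bf Nearly diagonal kernels.} Chen, Schaeffer and Ward \cite{CSW} showed that the hypotheses below separate the samples, and hence make the kernel matrix close to the identity. Lemma~\ref{lem:kernel} reproves this by the lower-tail argument for non-negative variables in \cite{Maurer}. It is also a familiar observation that interpolation with a very narrow kernel behaves like the zero predictor; see, for example, the risk predictions in \cite{MVS}.

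\medskip
\noindent{\bf Randomized iterations.} The iteration in Lemma~\ref{lem:interp} is a damped form of randomized coordinate descent \cite{LL}. Its residuals follow the randomized Kaczmarz method, and the one-step estimate is that of Strohmer and Vershynin \cite{SV}; see \cite{HNTW} for general products of random contractions. The use of such an iteration to certify that a solution of small norm exists is in the spirit of Gross's golfing scheme \cite{Gross}.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:main} contains the theorems and their complete proofs, and Section~\ref{sec:discussion} comments on their meaning. The Appendix gives the counterexample to the misprinted statement.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and logarithms are natural. The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $^*$ for the conjugate transpose.

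\subsection{Random Feature Model}
Let $\rho=\Nc(0,\sigma^2\Ib_d)$. The associated kernel is
\[
K(\xb,\xb')=\int e^{i\langle\omegab,\xb-\xb'\rangle}\,d\rho(\omegab)=e^{-\sigma^2\|\xb-\xb'\|_2^2/2}.
\]
The target class $\Fc(\rho)$ consists of the functions
\[
f(\xb)=\int\alpha(\omegab)e^{i\langle\omegab,\xb\rangle}\,d\rho(\omegab)
\qquad\text{with}\qquad
\|f\|_\rho^2:=\int|\alpha|^2\,d\rho<\infty .
\]
Given features $\omegab_1,\dots,\omegab_N\in\R^d$ and coefficients $\cb\in\C^N$, put
\[
f_{\cb}(\xb)=\sum_{k=1}^N c_k e^{i\langle\omegab_k,\xb\rangle}.
\]
Samples $\xb_1,\dots,\xb_m\in\R^d$ determine the labels $\yb=(f(\xb_j))_{j\in[m]}$, the kernel matrix $\Kb=(K(\xb_j,\xb_{j'}))_{j,j'\in[m]}$, and the vectors $\ab(\omegab)=(e^{i\langle\omegab,\xb_j\rangle})_{j\in[m]}$. By definition,
\begin{equation}\label{eq:columns}
\|\ab(\omegab)\|_2^2=m,\qquad \int\ab\ab^*\,d\rho=\Kb,\qquad \int\alpha\,\ab\,d\rho=\yb .
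\end{equation}
The random feature matrix $\Ab\in\C^{m\times N}$ has columns $\ab_k=\ab(\omegab_k)$. The non-private model is $f^\sharp=f_{\cb^\sharp}$, where $\cb^\sharp$ is the solution of $\Ab\cb=\yb$ of least Euclidean norm.

\section{Main Results}\label{sec:main}

\subsection{Algorithm and Assumptions}
Fix privacy parameters $\epsilon_p>0$ and $\delta_p\in(0,1)$, and a parameter $\eta\in(0,1/2)$. Algorithm~1 of \cite{LNSX} releases
\begin{equation}\label{eq:algorithm}
\hat f=f^\sharp+f_{\zb},\qquad \zb\sim\Nc(0,s^2\Ib_N),\qquad
s^2=\frac{8\log(1.25/\delta_p)}{N(1-2\eta)\epsilon_p^2}.
\end{equation}
Let $\delta\in(0,1/9)$. These ranges lose nothing: the algorithm is undefined for $\eta\ge1/2$, and a success probability of $1-9\delta$ says nothing for $\delta\ge1/9$. The hypotheses of \cite[Theorem~10]{LNSX} are the following.

\begin{assumption}\label{assumption}
The samples $\xb_j\sim\mu$, the features $\omegab_k\sim\rho$ and the noise $\zb$ are all independent. A point $\xb\sim\mu$ has independent, centered, sub-gaussian coordinates of variance $\gamma^2/d$. That is, $\xb=\frac{\gamma}{\sqrt d}(\xi_1,\dots,\xi_d)$, where $\E\xi_l=0$, $\E\xi_l^2=1$ and $\Pbb(|\xi_l|\ge u)\le\beta e^{-\kappa u^2}$ for $u>0$. Moreover,
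\begin{equation}\label{eq:conditions}
d\ge C_1\log\frac m\delta,\qquad
\gamma^2\sigma^2\ge4\log\frac{2m}\eta,\qquad
N\ge C_2\eta^{-2}m\log\frac{2m}\delta .
\end{equation}
\end{assumption}

The parameters $\beta,\kappa$ refer to the standardized coordinates, as in \cite[Section~4.2]{CSW}, where these conditions originate. In \cite{LNSX}, $C_1=C_1(\beta,\kappa)$ and the universal constant $C_2$ are left unspecified. Here they may be any constants with
\[
C_1\ge64\beta/\kappa^2,\qquad C_2\ge1 .
\]
We abbreviate $\ell=\log(1/\delta)$ and $\Lambda=\log(2m/\delta)$. Note that $\Lambda\ge\ell>2$ and $N\ge4m\Lambda$.

\subsection{Generalization Error}
In both theorems, the solvability of $\Ab\cb=\yb$ is part of the conclusion.

\begin{theorem}[{\bf The Bound of Liao, Needell, Schaeffer and Xue}]\label{thm:original}
Let $f\in\Fc(\rho)$. Under Assumption~\ref{assumption}, with probability at least $1-9\delta$,
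\begin{equation}\label{eq:original}
\begin{aligned}
&\|f-\hat f\|_{L^2(\mu)}\\
&\le\left(\frac{14\log(2/\delta)}{\sqrt N}+\frac{28(2m\ell)^{1/4}\log(2/\delta)}{\sqrt{N(1-2\eta)}}
+\Big(\frac{32\ell}m\Big)^{1/4}\sqrt{\log(2/\delta)}\right)\|f\|_\rho\\
&\quad+\sqrt N\left(\sqrt{\frac{1+2\eta}m}+\Big(\frac{2\ell}m\Big)^{1/4}\right)
\left(\frac{2\log(1.25/\delta_p)}{(1-2\eta)\epsilon_p^2}+\frac{8\sqrt{2\ell}}{\sqrt N(1-2\eta)\epsilon_p}\right)^{1/2}.
\end{aligned}
\end{equation}
If $\eta\le\frac12-\frac1{4C_2}$, then both factors $1-2\eta$ in the last line may be replaced by $1-\eta$, which is the form printed in \cite{LNSX}.
\end{theorem}

For instance, $C_2=2$ gives the printed form up to $\eta=3/8$, the value reported in the experiments of \cite{LNSX}. We deduce Theorem~\ref{thm:original} from a stronger statement.

\begin{theorem}[{\bf Sharper Generalization Error Bound}]\label{thm:sharp}
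Under Assumption~\ref{assumption}, with probability at least $1-7\delta$, every $f\in\Fc(\rho)$ satisfies
\begin{equation}\label{eq:sharp}
\|f-\hat f\|_{L^2(\mu)}\le\frac52\sqrt{\frac{\log(2m/\delta)}m}\,\|f\|_\rho
+4\sqrt{\log(1/\delta)}\left(\frac{2\log(1.25/\delta_p)}{(1-2\eta)\epsilon_p^2}\right)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:original} from Theorem~\ref{thm:sharp}]
Since $\log m\le2(\sqrt m-1)$ and $\log(2/\delta)\ge2$, we have $\Lambda\le\sqrt m\log(2/\delta)$. Also $5/2\le64^{1/4}\le(32\ell)^{1/4}$. So the first term of \eqref{eq:sharp} is at most $(32\ell/m)^{1/4}\sqrt{\log(2/\delta)}\,\|f\|_\rho$.

Next, let $W=\sqrt N\big(\sqrt{(1+2\eta)/m}+(2\ell/m)^{1/4}\big)$. Then $W^2\ge4N/m\ge4C_2\ell/\eta^2\ge16\ell$, so the second term of \eqref{eq:sharp} is at most the last line of \eqref{eq:original}. For the printed form, use $\eta^2(1-\eta)\le1/8$ and $1-2\eta\ge1/(2C_2)$ to get $W^2/(1-\eta)\ge32C_2\ell\ge16\ell/(1-2\eta)$.
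\end{proof}

To prove Theorem~\ref{thm:sharp}, we estimate the three terms on the right of
\begin{equation}\label{eq:triangle}
\|f-\hat f\|_{L^2(\mu)}\le\|f\|_{L^2(\mu)}+\|f^\sharp\|_{L^2(\mu)}+\|f_{\zb}\|_{L^2(\mu)} .
\end{equation}
Assumption~\ref{assumption} is in force throughout. The first lemma contains all that we need to know about the data.

\begin{lemma}[{\bf The Kernel is Nearly Diagonal}]\label{lem:kernel}
For independent $\xb,\xb'\sim\mu$, we have $\E K(\xb,\xb')\le1/(12m^2)$. Moreover, $\|\Kb-\Ib_m\|_2\le1/4$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Integrating the tail bound gives $1\le\E\xi_l^4\le M:=2\beta/\kappa^2$. Hence the independent variables $Y_l=(\xi_l-\xi_l')^2$ have $\E Y_l=2$ and $\E Y_l^2=2\E\xi_l^4+6\le8M$. Put $\lambda=1/(8M)$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get $\E e^{-\lambda Y_l}\le1-3\lambda/2\le e^{-3\lambda/2}$. By Markov's inequality and $C_1\ge4/\lambda$,
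\[
\Pbb\big(\|\xb-\xb'\|_2<\gamma\big)=\Pbb\Big(\sum_{l=1}^d Y_l<d\Big)\le e^{\lambda d}e^{-3\lambda d/2}\le(\delta/m)^2 .
\]
Outside this event, $K(\xb,\xb')\le e^{-\gamma^2\sigma^2/2}\le(\eta/(2m))^2\le1/(16m^2)$. Therefore $\E K(\xb,\xb')\le(\frac1{16}+\frac1{81})m^{-2}\le1/(12m^2)$. By a union bound, with probability at least $1-\delta$ all off-diagonal entries of $\Kb$ lie in $[0,1/(16m^2)]$. The diagonal entries are $1$, so then $\|\Kb-\Ib_m\|_2\le\|\Kb-\Ib_m\|_F\le1/4$.
\end{proof}

The second lemma applies the classical Schur test to the inner products of the features.

\begin{lemma}[{\bf From Coefficients to $L^2$ Norms}]\label{lem:schur}
Every $f\in\Fc(\rho)$ satisfies $\|f\|_{L^2(\mu)}^2\le\|f\|_\rho^2/(2m)$. With probability at least $1-2\delta$, every $\cb\in\C^N$ satisfies $\|f_{\cb}\|_{L^2(\mu)}^2\le\frac Nm\|\cb\|_2^2$.
\end{lemma}

\begin{proof}
The function $h(\omegab,\omegab')=\big|\int e^{i\langle\omegab-\omegab',\xb\rangle}d\mu(\xb)\big|$ is symmetric and takes values in $[0,1]$. For every $\omegab'$, the Cauchy--Schwarz inequality, Fubini's theorem and Lemma~\ref{lem:kernel} give
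\begin{equation}\label{eq:mean}
\Big(\int h(\omegab,\omegab')\,d\rho(\omegab)\Big)^2\le\int h(\omegab,\omegab')^2\,d\rho(\omegab)
=\E\Big[K(\xb,\xb')e^{-i\langle\omegab',\xb-\xb'\rangle}\Big]\le\frac1{12m^2}.
\end{equation}
Expand the square, and use $|uv|\le(|u|^2+|v|^2)/2$ and the symmetry of $h$. This gives the first claim:
\[
\|f\|_{L^2(\mu)}^2\le\iint|\alpha(\omegab')|^2h(\omegab,\omegab')\,d\rho(\omegab)\,d\rho(\omegab')\le\frac{\|f\|_\rho^2}{\sqrt{12}\,m}.
\]
In the same way, $\|f_{\cb}\|_{L^2(\mu)}^2\le\sum_k|c_k|^2S_k$, where $S_k=\sum_{l=1}^Nh(\omegab_l,\omegab_k)$. Given $\omegab_k$, the terms of $S_k$ with $l\ne k$ are independent, and the remaining term is $1$. Since $e^u\le1+\sqrt3\,u$ on $[0,1]$, \eqref{eq:mean} yields $\E e^{S_k}\le e\,(1+\frac1{2m})^{N-1}\le e^{1+N/(2m)}$. Put $q=N/(4m)\ge\Lambda$. By Markov's inequality and a union bound,
\[
\Pbb\Big(\max_kS_k>\frac Nm\Big)\le Ne^{1-N/(2m)}=4\,(qe^{1-q})\,(me^{-q})\le4\cdot1\cdot\frac\delta2=2\delta.\qedhere
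\]
\end{proof}

To bound $\cb^\sharp$, it is enough to exhibit one interpolant with small coefficients.

\begin{lemma}[{\bf Size of the Min-norm Coefficients}]\label{lem:interp}
Fix samples with $\|\Kb-\Ib_m\|_2\le1/4$. With probability at least $1-2\delta$ over the features, for every $f\in\Fc(\rho)$ the system $\Ab\cb=\yb$ is solvable and $\|\cb^\sharp\|_2^2\le\frac{4\Lambda}N\|f\|_\rho^2$.
\end{lemma}

\begin{proof}
Let $t=\Lambda/N\le1/(4m)$. Given $\vb\in\C^m$, pass once through the columns of $\Ab$:
\[
\rb_0=\vb,\qquad b_k=t\,\ab_k^*\rb_{k-1},\qquad\rb_k=\rb_{k-1}-b_k\ab_k\qquad(k\in[N]).
\]
The outputs are linear in $\vb$, say $\bb=\Bb\vb$ and $\rb_N=\Rb\vb$, and by construction $\Ab\Bb=\Ib_m-\Rb$. Since $\|\ab_k\|_2^2=m$,
\begin{equation}\label{eq:step}
\|\rb_{k-1}\|_2^2-\|\rb_k\|_2^2=\Big(\frac2t-m\Big)|b_k|^2\ge\frac4{3t}|b_k|^2 .
\end{equation}
Summing over $k$ shows that $\|\Bb\|_2^2\le3t/4$.

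For fixed $\vb$, the column $\ab_k$ is independent of $\rb_{k-1}$. So \eqref{eq:columns} gives $\E|b_k|^2=t^2\,\E[\rb_{k-1}^*\Kb\rb_{k-1}]\ge\frac34t^2\,\E\|\rb_{k-1}\|_2^2$, and \eqref{eq:step} gives $\E\|\rb_k\|_2^2\le(1-t)\E\|\rb_{k-1}\|_2^2$. Letting $\vb$ run through the standard basis, we obtain $\E\|\Rb\|_F^2\le me^{-tN}=\delta/2$. By Markov's inequality, $\|\Rb\|_2\le1/2$ with probability at least $1-2\delta$. On this event, $\cb=\Bb(\Ib_m-\Rb)^{-1}\yb$ solves $\Ab\cb=\yb$, and hence $\|\cb^\sharp\|_2^2\le\|\cb\|_2^2\le3t\|\yb\|_2^2$.

Finally, by \eqref{eq:columns} and the Cauchy--Schwarz inequality,
\[
\|\yb\|_2^4=\Big|\int\alpha\,\yb^*\ab\,d\rho\Big|^2\le\|f\|_\rho^2\;\yb^*\Kb\yb\le\tfrac54\|f\|_\rho^2\|\yb\|_2^2 .
\]
Thus $\|\yb\|_2^2\le\frac54\|f\|_\rho^2$ and $\|\cb^\sharp\|_2^2\le4t\|f\|_\rho^2$.
\end{proof}

\begin{lemma}[{\bf Size of the Noise}]\label{lem:noise}
With probability at least $1-2\delta$, we have $\|f_{\zb}\|_{L^2(\mu)}^2\le4\ell Ns^2$.
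\end{lemma}

\begin{proof}
Fix the features. Then $\|f_{\zb}\|_{L^2(\mu)}^2=\zb^\top\Hb\zb$, where the matrix $\Hb_{k,l}=\int\cos\langle\omegab_k-\omegab_l,\xb\rangle\,d\mu(\xb)$ is real, positive semidefinite and of trace $N$. Diagonalizing $\Hb$, we write $\zb^\top\Hb\zb=Ns^2X$ with $X=\sum_kp_kg_k^2$, where the $g_k$ are standard normal and the weights $p_k\ge0$ sum to $1$. By convexity, $\E e^{X/4}\le\sum_kp_k\E e^{g_k^2/4}=\sqrt2$. Markov's inequality gives $\Pbb(X>4\ell)\le\sqrt2\,\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The events in Lemmas~\ref{lem:kernel}--\ref{lem:noise} do not depend on $f$, and they hold together with probability at least $1-7\delta$. On their intersection, \eqref{eq:triangle} gives
\[
\|f-\hat f\|_{L^2(\mu)}\le\frac{\|f\|_\rho}{\sqrt{2m}}+\sqrt{\frac Nm}\sqrt{\frac{4\Lambda}N}\,\|f\|_\rho+\sqrt{4\ell Ns^2}.
\]
Since $\Lambda\ge2$, the first two terms add up to at most $\frac52\sqrt{\Lambda/m}\,\|f\|_\rho$. By \eqref{eq:algorithm}, the third equals the last term of \eqref{eq:sharp}.
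\end{proof}

\section{Discussion}\label{sec:discussion}
The proof also shows what the bound measures. Under Assumption~\ref{assumption}, the zero predictor has error at most $\|f\|_\rho/\sqrt{2m}$ by Lemma~\ref{lem:schur}, so it too satisfies \eqref{eq:original} and \eqref{eq:sharp}. The decay in $m$ is therefore already explained by the narrowness of the kernel that \eqref{eq:conditions} requires. A guarantee of improvement over the zero predictor would call for a different statement, for instance one that allows a fixed bandwidth.

The noise cannot be reduced by adding features. Averaging over $\zb$ gives $\E_{\zb}\|f-\hat f\|_{L^2(\mu)}^2=\|f-f^\sharp\|_{L^2(\mu)}^2+Ns^2$, and $Ns^2$ does not depend on $N$. The last term of \eqref{eq:sharp} exceeds $\sqrt{Ns^2}$ only by the factor $2\sqrt{\log(1/\delta)}$.

We have treated generalization only, and make no claim about the privacy or fairness statements of \cite{LNSX}. In particular, the proof of Lemma~\ref{lem:interp} bounds $\|(\Ab\Ab^*)^{-1}\|_2$ by $3\Lambda/N$. This is weaker by a logarithmic factor than the estimate from \cite{CSW} that is used to calibrate $s^2$.

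\section*{Appendix}
We show that no choice of $C_1$ and $C_2$ makes the printed form of \eqref{eq:original}, with $1-\eta$ in its last line, true for all $\eta<1/2$. Take Gaussian data and $\delta=1/18$, and fix $m$, $\gamma$, $\epsilon_p$ and $\delta_p$. Choose $d$, $\sigma$ and $N$ so that \eqref{eq:conditions} holds at $\eta=1/4$. It then holds for every $\eta\in[1/4,1/2)$.

Let $f=0$, so that $\cb^\sharp=0$. With $X$ as in the proof of Lemma~\ref{lem:noise},
\[
\|f-\hat f\|_{L^2(\mu)}^2=\frac{8\log(1.25/\delta_p)}{(1-2\eta)\epsilon_p^2}\,X .
\]
The variable $X$ is almost surely positive, and its law does not depend on $\eta$. Hence the error tends to infinity in probability as $\eta\uparrow1/2$, while the printed bound stays bounded because $\|f\|_\rho=0$. The probability that the printed inequality holds thus tends to $0$, although it is claimed to be at least $1-9\delta=1/2$.

\end{document}
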